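\documentclass[a4paper,11pt,fleqn]{article}

\usepackage[totalwidth=465pt,totalheight=645pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\Es}{\operatorname{E}_{\theta_\star}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Limiting EM Theorem\\ for Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
As the number of observations grows, the Expectation-Maximization (EM) update for a hidden Markov
model approaches a deterministic map, and the fixed points of this map are the stationary points
of the limiting log-likelihood. We give a short, self-contained proof of this theorem of Capp\'e
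(2011). Earlier proofs combine forward and backward forgetting bounds with a law of large numbers
for the score. Here a single contraction, applied to both ends of a time interval at once, replaces
the forgetting bounds. The score is not used at all: Jensen's inequality, written twice with the
parameters exchanged, shows that the limiting log-likelihood is differentiable and gives its
gradient. The deepest result quoted is Birkhoff's ergodic theorem.

\medskip
\noindent\textbf{Keywords} Hidden Markov Models, EM Algorithm, Smoothing, Forgetting, Convexity
\end{abstract}

\section{Introduction}

The EM algorithm \citep{baum1970,dempster1977} fits a hidden Markov model (HMM) by alternating
between smoothing and complete-data estimation. Its online versions are designed to follow the
\emph{limiting EM algorithm}, in which each iteration has access to an infinite record. Theorem~1
of \citet{cappe2011} justifies this design for finite-state models of exponential form. It says
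that the normalized E-step converges almost surely, and that the resulting limiting algorithm stops
exactly at the stationary points of the limiting log-likelihood.

The original proof draws on the asymptotic theory of maximum likelihood of \citet{douc2004}, both
for forgetting and for the convergence of the score. The closest later work is that of
\citet{lecorff2013}, who extend the theorem to general state spaces and misspecified models. They
follow the same route, and work out its steps in a supplement \citep{lecorffsupp}. Related results
include the existence of the population $Q$-function, obtained by truncation in \citet{yang2017},
and the analyticity of the limiting log-likelihood in analytically parameterized models
\citep{tadic2010}.

This paper proves the theorem without that theory. There are two simplifications. First, the pair
of states at the two ends of a shrinking interval moves according to a kernel that does not depend
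on anything outside the interval. One minorization of this kernel gives two-sided forgetting
directly. Second, the inequality behind the ascent property of EM bounds each increment of the
limiting log-likelihood from below and, by symmetry, from above. The two bounds agree to first
order. Hence no finite-sample likelihood has to be differentiated, and no derivative has to be
exchanged with a limit or an expectation.

Section~\ref{sec:model} describes the model and Section~\ref{sec:result} states the theorem.
Section~\ref{sec:discussion} compares the argument with earlier ones and credits its ingredients.
The complete proofs are in Appendix~\ref{sec:proofs}.

\section{Limiting EM Algorithm for HMMs}
\label{sec:model}

\subsection{Model and Notations}

For $\theta\in\Theta$, let $q_\theta$ be the transition matrix of the hidden chain $(X_t)$ on $\X$,
and let $g_\theta(x,\cdot)$ be the density of $Y_t$ given $X_t=x$, with respect to a measure written
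$dy$. We write $\P_\theta$, $\E_\theta$ and $\ell_\theta$ for the probability, expectation and
likelihood in the stationary model indexed by $\mathbb{Z}$, and $\pi_\theta$ for the stationary law
of the chain. The notation $\E_{\nu,\theta}$ refers to the model started from $X_0\sim\nu$. The
observations are drawn from $\P_{\theta_\star}$, and ``a.s.'' always refers to this law. The
Euclidean norm is denoted by $|\cdot|$, and $\bar g_\theta(y)=\sum_x g_\theta(x,y)$.

The next two assumptions are the hypotheses listed by \citet{cappe2011}.

\begin{assumption}\label{hyp:exp} \
\begin{description}
\item[(i) Exponential Family] The density $p_\theta(x,y|x')=q_\theta(x',x)g_\theta(x,y)$ has the form
\begin{equation}\label{eq:exp}
 p_\theta(x,y|x')=h(x',x,y)\exp\big(\langle\psi(\theta),s(x',x,y)\rangle-A(\theta)\big),
\end{equation}
where $s$ and its averages take their values in $\mathcal{S}\subset\mathbb{R}^d$.
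\item[(ii) Explicit M-Step] To each $S\in\mathcal{S}$ there corresponds exactly one root
$\theta=\bar\theta(S)$ of $\nabla\psi(\theta)S-\nabla A(\theta)=0$, where $\nabla\psi$ is the
transposed Jacobian matrix.
\end{description}
\end{assumption}

\begin{assumption}\label{hyp:model}
\emph{(i)} $\X$ is finite.
\emph{(ii)} $\Theta$ is compact and has $\theta_\star$ as an interior point.
\emph{(iii)} For some $\epsilon\in(0,1)$, every entry of every $q_\theta$ is at least $\epsilon$.
\emph{(iv)} $\sup_{\theta,y}\bar g_\theta(y)<\infty$ and
$\Es|\log\inf_\theta\bar g_\theta(Y_0)|<\infty$.
\emph{(v)} $\psi$ and $A$ are of class $C^1$ on the interior of $\Theta$.
\end{assumption}

Gradients are taken on the interior of $\Theta$. The values of $\bar\theta$ and the stationary
points considered below are thus interior points.

\subsection{Moments of the Sufficient Statistics}

The original theorem also relies on an integrability property that is left implicit in its
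statement. Its proof takes it as a standard fact about exponential families that
$\max_{x',x}|s(x',x,Y_0)|$ has two finite moments. Some convention of this kind is needed for the
statement to make sense. Indeed, one can append any function $r(y)$ to $s$, and a zero to $\psi$,
without affecting Assumptions~\ref{hyp:exp} and~\ref{hyp:model}. The new coordinate of the E-step
is $n^{-1}\sum_{t=1}^n r(Y_t)$, and its supposed limit $\Es[r(Y_0)]$ need not exist.

There are two natural ways to make the convention explicit, and we allow either.

\begin{assumption}\label{hyp:mom}
At least one of the following holds.
\begin{description}
\item[(a)] $\Es\big[\max_{x',x}|s(x',x,Y_0)|\big]<\infty$.
\item[(b)] Each $\psi(\theta)$ is an interior point of the natural parameter space
\[
 \Big\{\eta\in\mathbb{R}^d:\ \sum_{x',x}\int h(x',x,y)\,e^{\langle\eta,s(x',x,y)\rangle}\,dy<\infty\Big\}.
\]
\end{description}
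\end{assumption}

Condition (a) is weaker than the property used in the original proof, so every model covered by
that proof is covered here. Condition (b) is the usual regularity of an exponential family. It does
not imply (a): take one Gaussian state with unknown mean and one state with a fixed Cauchy law.

\section{The Convergence Theorem}
\label{sec:result}

Conditional laws given finitely many observations are always computed by Bayes' formula. For the
model started from $\nu$, this presupposes that $\sum_x\nu(x)g_\theta(x,Y_0)>0$. Conditioning on
$Y_{-\infty:\infty}$, or on $Y_{-\infty:-1}$, means taking the limit as $m\to\infty$ of conditioning
on $Y_{-m:m}$, or on $Y_{-m:-1}$. The limiting E-step and the limiting log-likelihood are
\begin{equation}\label{eq:def}
 S(\theta)=\Es\Big(\E_\theta\big[s(X_{-1},X_0,Y_0)\,\big|\,Y_{-\infty:\infty}\big]\Big),
 \qquad
 c(\theta)=\Es\big[\log\ell_\theta(Y_0|Y_{-\infty:-1})\big].
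\end{equation}

\begin{theorem}[\citealp{cappe2011}]\label{thm:main}
Under Assumptions~\ref{hyp:exp}--\ref{hyp:mom}, the quantities in~\eqref{eq:def} are well defined
and finite, and they have the following properties.
\begin{enumerate}
\item[(i)] For every $\theta\in\Theta$ and every initial law $\nu$,
\[
 \frac1n\E_{\nu,\theta}\Big[\sum_{t=1}^n s(X_{t-1},X_t,Y_t)\,\Big|\,Y_{0:n}\Big]
 \longrightarrow S(\theta)\quad\text{a.s.}
\]
\item[(ii)] The function $c$ is of class $C^1$ on the interior of $\Theta$, with
\begin{equation}\label{eq:grad}
 \nabla c(\theta)=\nabla\psi(\theta)S(\theta)-\nabla A(\theta).
\end{equation}
A parameter is a fixed point of the limiting EM algorithm
$\theta_{k+1}=\bar\theta(S(\theta_k))$ if and only if it is a stationary point of $c$.
\end{enumerate}
\end{theorem}

The reason for (ii) can be given at once. Put $\Delta\psi=\psi(\theta')-\psi(\theta)$ and
$\Delta A=A(\theta')-A(\theta)$. The EM inequality survives the passage to the limit. Used at
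$\theta$ and then at $\theta'$, it gives
\begin{equation}\label{eq:sandwich}
 \langle\Delta\psi,S(\theta)\rangle-\Delta A
 \;\le\; c(\theta')-c(\theta)\;\le\;
 \langle\Delta\psi,S(\theta')\rangle-\Delta A .
\end{equation}
Formula~\eqref{eq:grad} follows as soon as $S$ is continuous, and continuity comes from the same
estimate that proves~(i).

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with Earlier Proofs}

For part (i), \citet{cappe2011} imports a forward and a backward forgetting bound from
\citet[Corollary~1 and Eq.~(20)]{douc2004}. He joins them by means of a stability lemma for Bayes'
formula due to \citet{kuensch2001}. \citet[Sections~3.1 and~3.2]{lecorffsupp} construct forward and
backward smoothing kernels, prove a contraction for each, and move the two ends of the observation
window one after the other. Lemma~\ref{lem:forget} below replaces these steps by one contraction,
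which involves neither a filter nor a backward function. Its rate is $1-\epsilon^2$ rather than
$1-\epsilon$, a loss that has no effect on the theorem. The last step, a comparison with an ergodic
average, is the same as in those papers.

The larger saving is in part (ii). Both earlier proofs go through the a.s.\ convergence of the
normalized score to $\nabla c$, which includes showing that $c$ is differentiable.
\citet{cappe2011} refers for this to an adaptation of the proof of Theorem~3 of \citet{douc2004}.
\citet[Sections~3.3 and~3.4]{lecorffsupp} study the increments of the log-likelihood and then their
gradients. In the present proof, the only asymptotic fact needed about the likelihood is that its
normalized logarithm has an expectation tending to $c$, which is a Ces\`aro limit. The analysis of
the score is replaced by~\eqref{eq:sandwich}.

\subsection{Origin of the Ingredients}

The tools themselves are classical. Doeblin minorization of the hidden chain given the observations
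is used, in one direction at a time, by \citet[Lemma~1]{douc2004}, who adapt it from
\citet{delmoral2001}. Treating both ends together is in the spirit of the proof that one-dimensional
Gibbs measures are unique when the boundary interaction is bounded \citep{bricmont1979}. The EM
inequality is due to \citet{baum1970} and \citet{dempster1977}. The corresponding ascent property
of the limiting algorithm is in \citet[Proposition~4.2]{lecorff2013}. Finally, reading off the
derivative of a limiting free energy from its supporting hyperplanes is standard in statistical
mechanics \citep{israel1979}. Our contribution is to observe that these elementary arguments
suffice for the whole of Theorem~\ref{thm:main}.

\section{Conclusions}

The limiting EM theorem follows from one contraction, the ergodic theorem and Jensen's inequality.
The proof does not use Assumption~\ref{hyp:model}--(ii). Under Assumption~\ref{hyp:mom}--(a), it
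applies unchanged to any stationary ergodic observation sequence that meets the stated
integrability conditions, so the model may be misspecified. Like the original theorem, the result
concerns the limiting algorithm, and it does not assert convergence of the online EM recursion.

\appendix

\section{Proofs}
\label{sec:proofs}

We begin with the forgetting bound, which is deterministic. Let $q:\X^2\to[\epsilon,1]$, and let
$g_i:\X\to[0,\infty)$, $i\in\mathbb{Z}$, be functions none of which is identically zero. A
\emph{smoothing law} on an integer interval $[a,b]$ is a probability on paths $x_{a:b}$ that is
proportional to
\begin{equation}\label{eq:law}
 u(x_a)\prod_{i=a+1}^b q(x_{i-1},x_i)\,g_i(x_i)
\end{equation}
for some nonzero function $u\ge0$. The total weight is positive because $q\ge\epsilon$. Put
$\rho=1-\epsilon^2$.

\begin{lemma}\label{lem:forget}
Let $k\ge0$, and let $\E$ and $\E'$ be the expectations under two smoothing laws whose intervals both
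contain $[t-1-k,t+k]$. For any $f:\X^2\to\mathbb{R}^d$,
\[
 |\E f(X_{t-1},X_t)|\le B
 \qquad\text{and}\qquad
 |\E f(X_{t-1},X_t)-\E' f(X_{t-1},X_t)|\le2\rho^{k-1}B,
\]
where $B=\epsilon^{-2}\sum_x g_t(x)\max_{x'}|f(x',x)|\big/\sum_x g_t(x)$.
\end{lemma}

\begin{proof}
If $W\ge0$ is a nonzero function on a finite set and $\varphi$ takes its values in
$[\epsilon^2,1]$, then
\begin{equation}\label{eq:ratio}
 \epsilon^2\,\frac{W}{\sum W}\;\le\;\frac{\varphi W}{\sum\varphi W}\;\le\;\epsilon^{-2}\,\frac{W}{\sum W}.
\end{equation}
Given all the other states, the law of $X_t$ is proportional to
$q(X_{t-1},x)\,g_t(x)\,q(x,X_{t+1})$, the last factor being absent if $t=b$. By the upper bound
in~\eqref{eq:ratio}, the conditional mean of $|f(X_{t-1},X_t)|$ is at most $B$. This proves the first
claim, and also the second when $k=0$.

Now let $k\ge1$, and let $Z_j=(X_{t-1-j},X_{t+j})$ be the pair of end states of $I_j=[t-1-j,t+j]$.
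For $0\le j<k$, only two factors of~\eqref{eq:law} link $I_j$ to its complement. Hence, given the
states outside $I_j$, the pair $Z_j$ has law $K_j(Z_{j+1},\cdot)$, where
\[
 K_j\big((z,z'),(v,v')\big)\;\propto\;q(z,v)\,W_j(v,v')\,q(v',z')
\]
and $W_j(v,v')$ is the sum of $g_{t-1-j}(v)\prod_{i=t-j}^{t+j}q(x_{i-1},x_i)g_i(x_i)$ over the paths
on $I_j$ that go from $v$ to $v'$. The kernel $K_j$ is the same for both smoothing laws. Setting
$f_0=f$ and $f_{j+1}=K_jf_j$, we obtain
\[
 \E f(Z_0)=\E f_k(Z_k),\qquad \E'f(Z_0)=\E'f_k(Z_k).
\]
Two averages of a function $F$ differ by at most $\osc F=\max_{\zeta,\zeta'}|F(\zeta)-F(\zeta')|$,
so it suffices to bound $\osc f_k$. By the lower bound in~\eqref{eq:ratio},
$K_j=\epsilon^2\,W_j/\sum W_j+\rho R_j$ for some Markov kernel $R_j$. The first term does not depend
on $(z,z')$, and therefore $\osc f_{j+1}\le\rho\osc f_j$. Finally, the argument of the first
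paragraph, applied to the law $K_0((z,z'),\cdot)$, gives $|f_1|\le B$. Thus
$\osc f_k\le2\rho^{k-1}B$.
\end{proof}

We shall take $q=q_\theta$, $g_i=g_\theta(\cdot,Y_i)$ and $f=s(\cdot,\cdot,Y_t)$. This is allowed
because, by Assumption~\ref{hyp:model}--(iv), a.s.\ $\bar g_\theta(Y_i)>0$ for all $i$ and $\theta$.
The constant $B$ is then $B_\theta(Y_t)$, where
\[
 B_\theta(y)=\epsilon^{-2}\sum_x\frac{g_\theta(x,y)}{\bar g_\theta(y)}\,\sigma(x,y),
 \qquad \sigma(x,y)=\max_{x'}|s(x',x,y)|.
\]
The next lemma records that this bound is integrable. It is immediate under the moment property
used in the original proof, and needs an argument only for the additional case~(b).

\begin{lemma}\label{lem:dom}
For each $\theta\in\Theta$, $\Es[B_\theta(Y_0)]<\infty$. If $\theta$ is interior, one integrable
variable dominates $B_{\theta'}(Y_0)$ for all $\theta'$ near $\theta$.
\end{lemma}

\begin{proof}
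Under (a), use $\epsilon^{-2}\max_x\sigma(x,Y_0)$. Under (b), each coordinate of $s$ has a finite
Laplace transform near zero with respect to each measure $p_\theta(x,y|x')\,dy$. Since
$\epsilon g_\theta\le p_\theta\le g_\theta$, the function
$G(y)=\sum_xg_\theta(x,y)e^{2\delta\sigma(x,y)}$ is $dy$-integrable for some $\delta>0$. The density
of $Y_0$ is bounded, so $\Es[G(Y_0)]<\infty$.

Suppose that $|\psi(\theta')-\psi(\theta)|\le\delta$ and $|A(\theta')-A(\theta)|\le1$. This holds for
$\theta'=\theta$, and on a neighborhood of $\theta$ when $\theta$ is interior. Then~\eqref{eq:exp}
gives $g_{\theta'}\le\epsilon^{-1}e^{1+\delta\sigma}g_\theta$, and by Jensen's inequality
\[
 \delta\epsilon^2B_{\theta'}(y)
 \le\log\sum_x\frac{g_{\theta'}(x,y)}{\bar g_{\theta'}(y)}\,e^{\delta\sigma(x,y)}
 \le\log\frac{e\,G(y)}{\epsilon\,\bar g_{\theta'}(y)}
 \le\frac{G(y)}{\epsilon}+\Big|\log\inf_\vartheta\bar g_\vartheta(y)\Big|.
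\]
The right-hand side is integrable at $y=Y_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}--(i)]
Under $\P_\theta$, the law of $X_{a:b}$ given $Y_{a:b}$ is the smoothing law with $u=\pi_\theta g_a$.
By Lemma~\ref{lem:forget} and Cauchy's criterion, the limit
\[
 \xi_t=\lim_{m\to\infty}\E_\theta\big[s(X_{t-1},X_t,Y_t)\,\big|\,Y_{t-m:t+m}\big]
\]
exists, and $|\xi_t|\le B_\theta(Y_t)$. Thus $S(\theta)=\Es[\xi_0]$ is well defined. Moreover, $\xi_t$
is a fixed measurable function of the shifted sequence $(Y_{t+i})_{i\in\mathbb{Z}}$.

Let $S_n^u(\theta)$ be the mean of $n^{-1}\sum_{t=1}^ns(X_{t-1},X_t,Y_t)$ under the smoothing law on
$[0,n]$ with weight $u$. The E-step in the theorem corresponds to $u=\nu g_0$. Apply
Lemma~\ref{lem:forget} to the intervals $[0,n]$ and $[t-m,t+m]$ with $k=\min(t-1,n-t)$, and let
$m\to\infty$. Summing over $t$ gives
\begin{equation}\label{eq:key}
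 \Big|S_n^u(\theta)-\frac1n\sum_{t=1}^n\xi_t\Big|
 \le\frac1n\sum_{t=1}^n a_{n,t}\,B_\theta(Y_t),
 \qquad a_{n,t}=2\rho^{\min(t-1,\,n-t)-1},
\end{equation}
where $\sum_ta_{n,t}\le C=4/(\rho(1-\rho))$.

The powers of the positive matrix $q_{\theta_\star}$ have rows tending to $\pi_{\theta_\star}$, so the
stationary process $(X_t,Y_t)$ is mixing, hence ergodic. Birkhoff's theorem gives
$n^{-1}\sum_{t=1}^n\xi_t\to S(\theta)$ a.s. It also shows that the averages of $B_\theta(Y_t)$
converge a.s.\ to a finite limit, which forces $B_\theta(Y_n)/n\to0$. The right-hand side
of~\eqref{eq:key} is at most $Cn^{-1}\max_{1\le t\le n}B_\theta(Y_t)$, and so it tends to zero a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}--(ii)]
Take $u\equiv1$. The smoothing law on $[0,n]$ then has normalizing constant
\[
 L_n(\theta)=\sum_{x_{0:n}}\prod_{t=1}^np_\theta(x_t,Y_t|x_{t-1}).
\]

\emph{Continuity of $S$.} Taking expectations in~\eqref{eq:key} gives
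\begin{equation}\label{eq:mean}
 \big|\Es[S_n^1(\theta)]-S(\theta)\big|\le\frac Cn\,\Es[B_\theta(Y_0)].
\end{equation}
On the interior of $\Theta$, $S_n^1(\theta)$ is a ratio of finite sums of continuous functions, and
its norm is at most $n^{-1}\sum_{t=1}^nB_\theta(Y_t)$. By Lemma~\ref{lem:dom} and dominated
convergence, its expectation is continuous. By Lemma~\ref{lem:dom} again, the convergence
in~\eqref{eq:mean} is locally uniform. Hence $S$ is continuous on the interior of $\Theta$.

\emph{The expected log-likelihood.} We have
\[
 \ell_\theta(Y_0|Y_{-m:-1})=\sum_x\P_\theta(X_0=x|Y_{-m:-1})\,g_\theta(x,Y_0).
\]
The law of $X_{-m:m}$ given $Y_{-m:-1}$ is a smoothing law in which $g_i$ is replaced by $1$ for
$i\ge0$. By Lemma~\ref{lem:forget}, the probabilities in the sum converge as $m\to\infty$. They lie
in $[\epsilon,1]$, so the sum lies between $\epsilon\bar g_\theta(Y_0)$ and $\bar g_\theta(Y_0)$. By
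Assumption~\ref{hyp:model}--(iv) and dominated convergence, $c(\theta)$ is finite and is the limit of
$\Es[\log\ell_\theta(Y_0|Y_{-m:-1})]$. Since $\epsilon\le\pi_\theta\le1$, we also have
$\epsilon L_n(\theta)\le\ell_\theta(Y_{1:n})\le L_n(\theta)$. The chain rule for densities and
stationarity now give
\begin{equation}\label{eq:cesaro}
 \frac1n\Es[\log L_n(\theta)]
 =\frac1n\sum_{m=0}^{n-1}\Es\big[\log\ell_\theta(Y_0|Y_{-m:-1})\big]+O(1/n)
 \longrightarrow c(\theta).
\end{equation}

\emph{The gradient.} By~\eqref{eq:exp}, the ratio $L_n(\theta')/L_n(\theta)$ is the mean of
\[
 \exp\Big(\sum_{t=1}^n\langle\Delta\psi,s(X_{t-1},X_t,Y_t)\rangle-n\Delta A\Big)
\]
under the smoothing law with parameter $\theta$. Jensen's inequality yields
\[
 \frac1n\log L_n(\theta')-\frac1n\log L_n(\theta)\ge\langle\Delta\psi,S_n^1(\theta)\rangle-\Delta A.
\]
Take expectations and let $n\to\infty$, using~\eqref{eq:mean} and~\eqref{eq:cesaro}. This is the left
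inequality in~\eqref{eq:sandwich}, and exchanging $\theta$ and $\theta'$ gives the right one. For
interior $\theta$ and $\theta'\to\theta$, it follows that
\[
 0\le c(\theta')-c(\theta)-\langle\Delta\psi,S(\theta)\rangle+\Delta A
 \le|\Delta\psi|\,|S(\theta')-S(\theta)|=o(|\theta'-\theta|).
\]
As $\psi$ and $A$ are differentiable, so is $c$, and its gradient is the continuous
function~\eqref{eq:grad}. By Assumption~\ref{hyp:exp}--(ii), this gradient vanishes if and only if
$\theta=\bar\theta(S(\theta))$.
\end{proof}

\end{document}
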